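# Optimal robust inference on regression coefficients via one Newton step

Claude

*Autonomous unpublished manuscript*

**Abstract.** The estimation of one coefficient, or any linear functional, of a generalized linear model is studied when an adversary replaces an $\epsilon$ fraction of the $n$ observations, covariates included. The law of the $p$ covariates is unknown and the model may be misspecified. With a nearly linear number of samples, known polynomial-time estimators have contamination error of order $\sqrt\epsilon$. It is shown that one robust Newton step, aimed at the functional and computed from Hessian-vector products, squares this error. For sub-Gaussian data and $n\ge p\log^{20}n$, a polynomial-time estimator is obtained with error $O(n^{-1/2}+\bar\kappa\epsilon\log^b(1/\epsilon))$, where $b=1/2$ for logistic regression and $b=1$ for least squares. Here $\bar\kappa=1$ if $\epsilon\lesssim 1/(\sqrt p\log n)$, and $\bar\kappa$ is the condition number of the covariates otherwise. Apart from $\bar\kappa$, the rate is minimax optimal. A low-degree lower bound indicates that this factor and its threshold are unavoidable, up to logarithms, for efficient algorithms at nearly linear sample size. In particular, confidence intervals of the classical width can be computed in the presence of almost $\sqrt n$ arbitrary outliers. Optimal rates are also derived for heavy-tailed covariates.

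## 1 Introduction

A fitted regression model is usually read one coefficient at a time, with each coefficient compared to a standard error of order $n^{-1/2}$. A single gross error in the data can invalidate this comparison. Algorithmic robust statistics [9] provides efficient estimators that tolerate an $\epsilon$ fraction of arbitrary outliers, but its guarantees mostly concern the whole parameter vector. When the covariate distribution is unknown and $n$ is close to the dimension $p$, they allow a bias of order $\sqrt\epsilon$. This already matches the standard error when there is one outlier.

Robust gradient descent [20] minimizes a risk $\mathcal R$ using robust estimates of its gradient. Ioannou, Pydi and Loh [12] introduced a second-order version that estimates the Hessian robustly as well. It needs fewer iterations, but its error bound for generalized linear models (GLMs) is $O(p\sqrt{\epsilon\log p})$. They ask for dimension-independent optimal rates and for the right kind of Hessian estimate. Behind these questions lies another: can second-order information make a robust estimator more accurate, in addition to faster?

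We show that it can, for every linear functional $a^T\theta^*$ of the risk minimizer. Let $H=\nabla^2\mathcal R(\theta^*)$ and $u^*=H^{-1}a$. A Newton step from $\theta$ changes $a^T\theta$ by about $-u^{*T}\nabla\mathcal R(\theta)$. If $u^*$ is replaced by an approximation $u$, then
$$a^T\theta-u^T\nabla\mathcal R(\theta)-a^T\theta^*=-(u-u^*)^TH(\theta-\theta^*)+O(\|u\|\|\theta-\theta^*\|^2).$$
Both $\theta^*$ and $u^*$ can be found efficiently to accuracy about $\sqrt\epsilon$, so the right side is about $\epsilon$. Moreover, $u^T\nabla\mathcal R(\theta)$ is a scalar mean, which is easy to estimate optimally. The gain comes from estimating the gradient robustly *after* projecting it on $u$.

We prove a deterministic form of this principle (Theorem 1) and draw the following conclusions.

- With $q\ge4$ moments and well-conditioned covariates, each logistic regression coefficient can be estimated in polynomial time at the optimal rate $n^{-1/2}+\epsilon^{1-1/q}$, once $n\gtrsim (p\log n)/\epsilon$ (Theorem 2).
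- With sub-Gaussian data and $n\ge Cp$, each coefficient of the fit to the *unobserved clean sample* can be recovered to accuracy $\bar\kappa\epsilon\log n$ (Theorem 3).
- With $n\ge p\log^{20}n$, the dimension disappears from the minimax rate, and efficient inference survives almost $\sqrt n$ outliers, whatever the condition number (Theorem 4 and Corollary 1).
- The dependence on $\epsilon$ is statistically optimal, and the factor $\bar\kappa$ matches a low-degree lower bound (Proposition 1 and Theorem 5).

### 1.1 Related Work

For linear regression with unknown covariance of condition number $\kappa$, the best known error with nearly linear sample size is $O(\sqrt{\kappa\epsilon})$ in prediction norm. It is due to Adil et al. [1], following [5, 13]. Statistical query lower bounds [10, 1] suggest that beating it in that norm requires about $p^2$ samples. The rate $\epsilon\log(1/\epsilon)$ is known for Gaussian data, with known covariance or with $\widetilde O(p^2/\epsilon^2)$ samples [10]. Sum-of-squares methods give optimal rates under certifiable moment bounds, with at least quadratically many samples [2]. They also give robust preconditioners for Gaussian data from $\widetilde O(\epsilon^2p^{2+2\delta}+p^{1+\delta})$ samples [8]. Norm bounds necessarily contain a term $\sqrt{p/n}$, so none of these results gives confidence intervals of the classical width. Xie, Gao and Lafferty [27] construct robust intervals when only the noise is contaminated.

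One-step estimators are classical in fixed-dimensional robust statistics [3, 22]. The fact that their remainder is a product of two errors underlies the debiased Lasso [28, 25] and double machine learning [6]. To our knowledge, it has not been used to pass the $\sqrt\epsilon$ barrier in dense regression with contaminated covariates of unknown distribution.

Our initial estimator follows Pensia, Jog and Loh [19], who filter the covariates and then fit a Huber loss. The first phase of our filter is standard [9], and the second uses the sparse PCA relaxation of [7]. We also use leave-one-out arguments in the style of [11, 23].

Even with clean data, empirical risk minimizers can have a bias of order $p/n$. Lin et al. [16] remove it by the jackknife when $n\gg p^{3/2}$. Chang and Kuchibhotla [4] treat smooth functionals of means, including least squares, when $n\gg p\log^2n$. We use Richardson extrapolation across sample sizes, as in [14], with widely spaced nodes to keep the weights small, an idea used in [17].

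The closest work in motivation is [12]. That paper estimates the full Hessian and uses it to accelerate convergence. We estimate only the action of its inverse on $a$, and use it to reduce the statistical error.

### 1.2 Outline

Section 2 describes the model. Section 3 presents the algorithm and its deterministic analysis, and Section 4 applies it to GLMs. Section 5 contains the lower bounds, and Section 6 lists what remains open. All proofs are in the appendices.

### 1.3 Notation

We write $\Sigma=\mathbb E[xx^T]$, and $\kappa$ for its condition number. Let $\|v\|_A=(v^TAv)^{1/2}$, $\|v\|=\|v\|_\Sigma$ and $\|v\|_*=\|v\|_{\Sigma^{-1}}$. Euclidean and spectral norms are written $\|\cdot\|_2$. Clipping is denoted by $[t]_\tau=\max\{-\tau,\min\{t,\tau\}\}$.

Constants $c,C,C_1,\dots$ depend only on $K$ and $\Phi$ below, or in Section 3 on $B$ and $\Phi$. In hypotheses, $c$ is sufficiently small and $C$ sufficiently large. We assume $n\ge C$ and $\epsilon\le c$ throughout.

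## 2 Background

### 2.1 Generalized Linear Models

Let $z=(x,y)\in\mathbb R^p\times\mathbb R$ have law $P$, with $\Sigma$ invertible, and let $\theta^*$ minimize
$$\mathcal R(\theta)=\mathbb E[\Phi(x^T\theta)-yx^T\theta].$$
Least squares has $\Phi(t)=t^2/2$. Logistic regression has $\Phi(t)=\log(1+e^t)$ and $y\in\{0,1\}$. We do not assume that the model is correct. The residual $\xi=\Phi'(x^T\theta^*)-y$ is assumed square integrable, and it satisfies $\mathbb E[\xi x]=0$.

**Assumption 1.** We have $0<\Phi''\le M$ and $L:=\|\Phi'''\|_\infty<\infty$. Furthermore, $\|\theta^*\|\le K$ and $\|x^Tv\|_{L_4}\le K\|v\|$ for all $v$.

Fix $a\ne0$ and define
$$s_a=\|a\|_*,\qquad u^*=H^{-1}a,\qquad \varphi(z)=-\xi\,x^Tu^*,\qquad \sigma_a^2=\mathbb E[\varphi(z)^2].$$
The number $s_a$ is the natural scale of the functional, and $\sigma_a^2/n$ is the usual sandwich variance. In a correctly specified model, the latter is the Cramér–Rao bound.

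### 2.2 Contamination Model

A clean sample $\bar z_1,\dots,\bar z_n$ is drawn i.i.d. from $P$. An adversary inspects it and replaces at most $\epsilon n$ points arbitrarily. We observe the result $z_i=(x_i,y_i)$. Huber's model $(1-\epsilon/2)P+(\epsilon/2)Q$ is a special case, except with probability $e^{-\epsilon n/6}$.

The algorithm knows $\Phi$, $\epsilon$ and the constants in the assumptions, but not $\Sigma$ or $\kappa$. Since $\epsilon$ is only an upper bound, any lower bound required of it can be met by increasing it.

## 3 The Robust Newton Step

**Algorithm 1 (Robust Newton step).** The inputs are the data, $a$, $\epsilon$, and clipping levels $\tau_1,\tau_2\ge1$.

1. Obtain $S\subseteq[n]$ from Algorithm 2, and set $\widehat\Sigma=\frac1n\sum_{i\in S}x_ix_i^T$.
2. Set $\hat s=2\big/\min\{\frac1n\sum_{i\in S}|x_i^Tv|:a^Tv=1\}$.
3. Find $\hat\theta$ with $\|F_1(\hat\theta)\|_{\widehat\Sigma^{-1}}\le\tau_1\sqrt\epsilon$, where
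$$F_1(\theta)=\frac1n\sum_{i\in S}[\Phi'(x_i^T\theta)-y_i]_{\tau_1}\,x_i .$$
4. Find $\hat u$ with $\|F_2(\hat u)\|_{\widehat\Sigma^{-1}}\le\hat s\tau_2\sqrt\epsilon$, where
$$F_2(u)=\frac1n\sum_{i\in S}\Phi''(x_i^T\hat\theta)\,[x_i^Tu]_{\hat s\tau_2}\,x_i-a .$$
5. With $\hat r_i=[\Phi'(x_i^T\hat\theta)-y_i]_{\tau_1}$ and $\hat w_i=[x_i^T\hat u]_{\hat s\tau_2}$, return
$$\widehat T=a^T\hat\theta-\frac1n\sum_{i\in S}\hat w_i\hat r_i,\qquad \hat\sigma^2=\frac1n\sum_{i\in S}\hat w_i^2\hat r_i^2 .$$

Step 2 is a linear program. Step 4 solves the Newton system with a clipped Hessian-vector product. Both $F_1$ and $F_2$ are gradients of convex functions.

### 3.1 General Analysis

We compare the output with an arbitrary reference pair $(\theta^\circ,u^\circ)$. Write
$$r_i=\Phi'(x_i^T\theta^\circ)-y_i,\qquad h_i=\Phi''(x_i^T\theta^\circ),\qquad w_i=x_i^Tu^\circ .$$

**Definition 1.** A set $G\subseteq[n]$ with $|G|\ge(1-2\epsilon)n$ is *regular* with constant $B$ if the following hold.

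- **(R1)** $\frac1n\sum_Gx_ix_i^T\preceq2\Sigma$.
- **(R2)** Whenever $\|v\|=1$, at least $n/B$ indices $i\in G$ satisfy $1/B\le|x_i^Tv|\le B$ and $|x_i^T\theta^\circ|\le B$.
- **(R3)** $|r_i|\le\tau_1/2$ and $|w_i|\le s_a\tau_2/2$ for all $i\in G$.
- **(R4)** $\|\frac1n\sum_Gr_ix_i\|_*\le B\tau_1\sqrt\epsilon$ and $\|\frac1n\sum_Gh_iw_ix_i-a\|_*\le Bs_a\tau_2\sqrt\epsilon$.

**Theorem 1.** *Suppose $G$ is regular, $|S|\ge(1-12\epsilon)n$, and $\widehat\Sigma\preceq\Lambda\Sigma$ with $\Lambda\ge1$. Suppose also that*
$$\eta:=\Lambda\epsilon(1+L\tau_1)^2\le c .$$
*Then Steps 3 and 4 can be completed in $O(\epsilon^{-2})$ preconditioned gradient iterations, and*
$$\|\hat\theta-\theta^\circ\|\le C\tau_1\sqrt{\Lambda\epsilon},\qquad\|\hat u-u^\circ\|\le Cs_a\tau_2\sqrt\eta, \tag{1}$$
$$\Big|\widehat T-a^T\theta^\circ+\frac1n\sum_Gw_ir_i\Big|\le Cs_a\tau_1\tau_2\,\eta, \tag{2}$$
$$\Big|\hat\sigma-\Big(\frac1n\sum_Gw_i^2r_i^2\Big)^{1/2}\Big|\le Cs_a\tau_1\tau_2\sqrt\eta. \tag{3}$$

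Thus the errors of order $\sqrt\epsilon$ in (1) become an error of order $\epsilon$ in (2). The proof is in Appendix A.1.

### 3.2 Filtering the Covariates

It remains to produce a set $S$ with small $\Lambda$. Let $k=\lceil2\epsilon n\rceil$ and
$$\mathcal Z=\Big\{Z\in\mathbb R^{n\times n}:Z\succeq0,\ \operatorname{tr}Z=1,\ \sum_{i,j}|Z_{ij}|\le k\Big\}.$$

**Algorithm 2 (Filter).** Start with $S=[n]$.

1. Repeat $2k$ times: compute a top eigenvector $v$ of $\sum_Sx_ix_i^T$, and delete one $i\in S$ with probability proportional to $(x_i^Tv)^2$.
2. Repeat $2k$ times: compute the hat matrix $\Pi=X_S(X_S^TX_S)^{-1}X_S^T$. Maximize $\operatorname{tr}(\Pi Z)$ to additive accuracy $1/4$ over $Z\in\mathcal Z$ supported on $S\times S$. Delete one $i\in S$ with probability proportional to $|(\Pi Z)_{ii}|$.

This takes polynomial time. The *exhaustive filter* is the exponential-time variant in which $\mathcal Z$ consists of the matrices $zz^T$, for $k$-sparse unit vectors $z$.

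**Lemma 1.** *Suppose $\epsilon n\ge1$, and that a set $G$ with $|G|\ge(1-2\epsilon)n$ satisfies (R1) and (R2). For either filter, $|S|\ge(1-12\epsilon)n$. With probability at least $1-2e^{-\epsilon n/2}$, we have $\widehat\Sigma\preceq8\kappa\Sigma$, and also $\widehat\Sigma\preceq4\Sigma$ provided that*
$$\gamma:=\max_{Z\in\mathcal Z}\frac1n\sum_{i,j\in G}Z_{ij}\,x_i^T\Sigma^{-1}x_j\le c .$$

The proof is in Appendix A.2.

## 4 Application to GLMs

### 4.1 Heavy-Tailed Distributions

We first take $(\theta^*,u^*)$ as the reference pair. Say that a random variable $W$ has *level* $\tau$ if
$$\mathbb E[W^2\mathbf 1\{|W|>\tau/2\}]\le\epsilon\tau^2/32 .$$
A bounded variable has level $O(1)$, a sub-Gaussian variable has level $O(\sqrt{\log(1/\epsilon)})$, and a variable with bounded $q$th moment has level $O(\epsilon^{-1/q})$.

**Theorem 2.** *Suppose Assumption 1 holds, $\xi$ has level $\tau_1$, and $x^Tu^*/s_a$ has level $\tau_2$. Suppose $\epsilon n\ge Cp\log n$ and $\kappa\epsilon(1+L\tau_1)^2\le c$. For $n^{-10}\le\delta\le1/2$, with probability at least $1-\delta-n^{-10}$,*
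$$|\widehat T-a^T\theta^*|\le C\sigma_a\sqrt{\frac{\log(1/\delta)}n}+Cs_a\,\kappa\epsilon\,\tau_1\tau_2(1+L\tau_1)^2 .$$

The proof is in Appendix B.

**Remark 1.** Suppose $\|x^Tv\|_{L_q}\le K\|v\|$ for some $q\ge4$. The contamination term is then $O(s_a\kappa\epsilon^{1-1/q})$ for logistic regression. For least squares with $q$ noise moments, it is $O(s_a\kappa\epsilon^{1-2/q})$. No sum-of-squares certificate is needed.

In the setting of [12], the covariates have eight moments and the model is correct with $\Phi''$ bounded, which makes $\xi$ sub-Gaussian. For constant $\kappa$, each coefficient then has contamination error $O(\epsilon^{7/8}\log^{3/2}(1/\epsilon))$. The norm bound of [12] gives $O(p\sqrt{\epsilon\log p})$.

### 4.2 Recovering the Clean Fit

Theorem 2 requires $\epsilon\gg p/n$, whereas inference concerns $\epsilon\ll n^{-1/2}$. To allow small $\epsilon$ in high dimensions, we change the reference point. From now on, $\theta^\circ$ is the empirical risk minimizer of the clean sample.

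**Assumption 2.** We have $\|x^Tv\|_{\psi_2}\le K\|v\|$ for all $v$, $\|\xi\|_{\psi_2}\le K$, and $\|\Phi^{(j+1)}\|_\infty\le K^jj!$ for all $j\ge1$.

The last condition holds for least squares, and for logistic regression by Cauchy's estimates. For a small constant $c_0$, define
$$\bar\kappa=\begin{cases}1&\text{if }\epsilon\sqrt p\log n\le c_0,\\ \kappa&\text{otherwise.}\end{cases}$$

**Theorem 3.** *Consider least squares or logistic regression under Assumptions 1 and 2. Suppose $n\ge Cp$, $\epsilon n\ge C\log n$ and $\bar\kappa\epsilon\le c$. Take $\tau_2=C\sqrt{\log n}$, with $\tau_1=\tau_2$ for least squares and $\tau_1=2$ for logistic regression. With probability at least $1-n^{-10}$,*
$$|\widehat T-a^T\theta^\circ|\le Cs_a\,\bar\kappa\epsilon\log n .$$

The proof is in Appendix C.2.

**Remark 2.** With $o(\sqrt n/\log n)$ outliers, we have $\bar\kappa=1$ and the difference is $o(s_a/\sqrt n)$, for every $\Sigma$. Any limit law for $a^T\theta^\circ$ on this scale therefore holds for $\widehat T$. This includes the laws of [23] when $p/n$ tends to a small constant.

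### 4.3 Optimal Rates and Confidence Intervals

To estimate $a^T\theta^*$, we must also remove the bias of $\theta^\circ$ without amplifying the contamination error.

Take $\tau_2=C\sqrt{\log(1/\epsilon)}$. If $|\xi|\le K$, as in logistic regression, take $\tau_1=C$ and $b=1/2$. Otherwise take $\tau_1=\tau_2$, with $b=1$ for least squares and $b=2$ for other links.

**Algorithm 3 (Extrapolated Newton step).** Let $D=\lceil2\log_2n\rceil$ and $N_j=\lfloor n/j^4\rfloor$.

1. Permute the data at random.
2. For $j=1,\dots,D$, run Algorithm 1 with contamination level $2\epsilon$ on each of $j^4$ disjoint blocks of size $N_j$. Let $\widehat T_j$ be the average of the outputs.
3. Return $\widetilde T=\sum_{j=1}^D\pi_j\widehat T_j$, where $\pi_j=\prod_{i\le D,\,i\ne j}(1-N_i/N_j)^{-1}$. Also return $\hat\sigma$ from the run with $j=1$.

The following is our main result.

**Theorem 4.** *Suppose Assumptions 1 and 2 hold, $n\ge p\log^{20}n$, $\epsilon n\ge\log^6n$, and $\bar\kappa\epsilon\log^b(1/\epsilon)\le c$. With probability at least $1-n^{-10}$, Algorithm 3 terminates in polynomial time and*
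$$\Big|\widetilde T-a^T\theta^*-\frac1n\sum_{i=1}^n\varphi(\bar z_i)\Big|\le Cs_a\Big(\bar\kappa\,\epsilon\log^b\frac1\epsilon+\frac1{\sqrt n\log n}\Big).$$
*With the exhaustive filter, the error bound holds with $\bar\kappa$ replaced by $1$ in both the hypothesis and the conclusion.*

**Corollary 1.** *Consider a sequence of problems satisfying Assumptions 1 and 2, with $n\ge p\log^{20}n$, $\sigma_a/s_a$ bounded away from zero, and arbitrary $\Sigma$. If the known bound on the number of outliers is $o(\sqrt n/\log^bn)$, then for every adversary,*
$$\sqrt n\,(\widetilde T-a^T\theta^*)/\hat\sigma\ \Rightarrow\ N(0,1).$$

The proofs are in Appendix C.4.

**Remark 3.** Apply Theorem 4 with $a=e_1,\dots,e_p$, and use Bernstein's inequality and a union bound. With high probability, every coordinate $j$ is estimated with error at most
$$C(\Sigma^{-1})_{jj}^{1/2}\Big(\sqrt{\tfrac{\log n}{n}}+\bar\kappa\epsilon\log^b\tfrac1\epsilon\Big).$$
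The $\sqrt\epsilon$ barrier for the Euclidean norm therefore has no counterpart in the supremum norm.

## 5 Lower Bounds

The term $n^{-1/2}$ is the usual parametric lower bound. A standard two-point argument handles the contamination term.

**Proposition 1.** *Let $1\le t_1,t_2\le\epsilon^{-1/4}$, and let $K$ be large enough. There are two distributions satisfying Assumption 1, with $\kappa\le2$, such that every estimator of $\theta_1^*$ errs by $c\,\epsilon t_1t_2$ with probability at least $1/4$ under one of them, for a suitable adversary.*

*Under both distributions, $\xi$ and the first covariate are bounded by a constant outside an event of probability $\epsilon/2$. On that event they are bounded by $Ct_1$ and $t_2$. The other covariates are independent standard Gaussians. For the logistic link and $t_1=1$, the labels are binary.*

Taking each $t_j$ to be $1$, $\sqrt{\log(1/\epsilon)}$ or $\epsilon^{-1/q}$ shows that the dependence on $\epsilon$ in Theorems 2 and 4 is optimal for least squares and logistic regression. This includes the logarithmic factors.

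The exhaustive filter shows that $\bar\kappa$ is statistically unnecessary. The next result is evidence, in the low-degree framework [15], that efficient algorithms must pay it. We adapt the hidden-direction constructions of [10, 1] so that the outliers conceal a confounder of small variance.

**Theorem 5.** *Consider least squares, with $\kappa\ge8$ and $n\ge p\ge2$. There are distributions $P_0$ and $(P_v)$ satisfying Assumptions 1 and 2 with a universal $K$, with condition numbers at most $\kappa$ and $1\le s_{e_1}^2\le2$, such that*
$$\theta_1^*(P_0)=0,\qquad\theta_1^*(P_v)=-\frac{\kappa\epsilon}{32+\kappa\epsilon}.$$
*There are also distributions $Q_v$ and a prior on $v$ with the following property. Let $\mathbb E_0$ refer to $n$ draws from $P_0$, and $\mathbb E_1$ to $n$ draws from $(1-\epsilon)P_v+\epsilon Q_v$ with $v$ drawn from the prior. If $\chi:=nD^2/(\epsilon^2p^2)\le c$, then every polynomial $f$ of the data of degree at most $D$ satisfies*
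$$|\mathbb E_1f-\mathbb E_0f|\le C\sqrt{\chi\operatorname{Var}_0f}.$$

An estimator with error $o(\min\{\kappa\epsilon,1\})$ would distinguish these two cases. When $n=p\operatorname{polylog}p$, the theorem applies to polylogarithmic degrees as soon as $\epsilon\ge p^{-1/2}\operatorname{polylog}p$. It thus matches both the size of $\bar\kappa$ and the location of its jump, up to logarithms. Both results are proved in Appendix D.

## 6 Discussion

A Newton step improves the accuracy of a robust estimator when it is aimed at a single functional. For this purpose, a clipped Hessian-vector product is a sufficient Hessian estimate. We have not analyzed the conjugate gradient iteration proposed in [12], since convexity lets us solve the clipped Newton system directly.

Several questions remain. For $n$ much larger than $p$, our computational bounds leave open the window $p^{-1/2}\ll\epsilon\ll\sqrt n/p$, where the preconditioner of [8] is a natural tool. Proposition 1 allows misspecification, and better rates may be possible in correct models. The exponent $20$ has not been optimized. Finally, we assume a known bound on $\epsilon$. Some such knowledge is needed for short intervals, even in one dimension [18].

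## Appendix A. Proofs of Deterministic Results

Steps 2–5 of Algorithm 1 are equivariant under linear changes of coordinates and homogeneous in $a$. In Appendices A.1, B and C, we therefore assume $\Sigma=I$ and $s_a=1$. We repeatedly use the following consequence of Cauchy–Schwarz. If $\frac1n\sum_Jx_ix_i^T\preceq\lambda I$, then
$$\Big\|\frac1n\sum_Jb_ix_i\Big\|\le\Big(\frac\lambda n\sum_Jb_i^2\Big)^{1/2}. \tag{4}$$

### A.1 Proof of Theorem 1

*The scale.* By (R1), (R2) and the bounds on $|S|$ and $\widehat\Sigma$,
$$c\|v\|\le\frac1n\sum_S|x_i^Tv|\le(\sqrt2+\sqrt{2\Lambda\epsilon})\|v\|\le2\|v\|.$$
Hence $1\le\hat s\le C$.

*The initial estimate.* At $\theta^\circ$, no index of $G$ is clipped. The sets $S$ and $G$ differ in at most $14\epsilon n$ indices. Thus (R4) and (4) give $\|F_1(\theta^\circ)\|\le C\tau_1\sqrt{\Lambda\epsilon}$.

Let $m=\min_{|t|\le B}\Phi''(t)$. Set $t_0=c\tau_1/(1+L\tau_1)$, with $c$ so small that $MBt_0\le\tau_1/2$ and $LBt_0\le m/2$. For a unit vector $v$, each summand of $v^TF_1(\theta^\circ+tv)$ is nondecreasing in $t$. At least $n/(2B)$ of the indices in (R2) lie in $S$. For $0\le t\le t_0$, these are unclipped and have $\Phi''\ge m/2$. Therefore
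$$v^T\big(F_1(\theta^\circ+tv)-F_1(\theta^\circ)\big)\ge c\min\{t,t_0\}\qquad(t\ge0). \tag{5}$$
We have $\tau_1\sqrt{\Lambda\epsilon}\le Ct_0\sqrt\eta$. For small $\eta$, the field $F_1$ therefore points outward on the sphere of radius $t_0$ about $\theta^\circ$, so it has a zero inside. Any $\hat\theta$ accepted in Step 3 has $\|F_1(\hat\theta)\|\le\tau_1\sqrt{\Lambda\epsilon}$. By (5), $\Delta:=\hat\theta-\theta^\circ$ satisfies the first bound in (1).

*The Newton direction.* Put $\hat h_i=\Phi''(x_i^T\hat\theta)$, so that $|\hat h_i-h_i|\le L|x_i^T\Delta|$. By (R4) and (4),
$$\|F_2(u^\circ)\|\le C\tau_2\sqrt{\Lambda\epsilon}+CL\tau_2\|\Delta\|\le C\tau_2\sqrt\eta .$$
By (R1), at most $CL^2\|\Delta\|^2n\le C\eta n$ indices of $G$ have $|\hat h_i-h_i|>m/2$. Discarding these, we obtain (5) for $F_2$ about $u^\circ$, with $t_0=\tau_2/(2B)$. As before, $F_2$ has a zero, and $\Gamma:=\hat u-u^\circ$ satisfies the second bound in (1).

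*The iteration count.* Conditions (R2) and (R3) imply $\|\theta^\circ\|\le B^2$ and $\|u^\circ\|\le B\tau_2$. The zeros of $F_1$ and $F_2$ thus have $\widehat\Sigma$-norms at most $C\tau_1\sqrt\Lambda$ and $C\tau_2\sqrt\Lambda$. Both convex potentials are $M$-smooth in this norm. Gradient descent from $0$, with preconditioner $\widehat\Sigma$ and stepsize $1/M$, therefore meets the tolerances in $O(\Lambda/\epsilon)=O(\epsilon^{-2})$ iterations.

*The Newton step.* Let
$$G'=\{i\in G\cap S:\ M|x_i^T\Delta|\le\tau_1/2,\ |x_i^T\Gamma|\le\tau_2/2\}.$$
By (R1) and (1), at most $C\eta n$ indices lie outside $G'$. Because of clipping, $S\setminus G'$ contributes at most $C\tau_1\tau_2\eta$ to $\widehat T$.

On $G'$, no clipping occurs. Taylor's theorem gives $\hat w_i\hat r_i=\lambda_i+e_i$, where
$$\lambda_i=w_ir_i+r_ix_i^T\Gamma+h_iw_ix_i^T\Delta,\qquad|e_i|\le L\tau_2(x_i^T\Delta)^2+M|x_i^T\Delta||x_i^T\Gamma| .$$
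By (R1) and (1), we have $\frac1n\sum_{G'}|e_i|\le C\tau_1\tau_2\eta$. By (R3) and Cauchy–Schwarz,
$$\frac1n\sum_{G\setminus G'}|\lambda_i|\le C\big(\tau_1\tau_2\eta+\tau_1\sqrt\eta\,\|\Gamma\|+\tau_2\sqrt\eta\,\|\Delta\|\big)\le C\tau_1\tau_2\eta .$$
Finally, (R4) gives
$$\Big|\frac1n\sum_G(\lambda_i-w_ir_i)-a^T\Delta\Big|\le B\sqrt\epsilon\,(\tau_1\|\Gamma\|+\tau_2\|\Delta\|)\le C\tau_1\tau_2\eta .$$
Substitute these bounds into $\widehat T-a^T\theta^\circ=a^T\Delta-\frac1n\sum_S\hat w_i\hat r_i$. The term $a^T\Delta$ cancels, which proves (2).

For (3), compare the vectors $(\hat w_i\hat r_i\mathbf 1_{i\in S})$ and $(w_ir_i\mathbf 1_{i\in G})$. On $G'$, their entries differ by at most $C(\tau_1|x_i^T\Gamma|+\tau_2|x_i^T\Delta|)$. Elsewhere they differ by at most $C\tau_1\tau_2$. The triangle inequality in $\ell_2$ gives (3). ∎

### A.2 Proof of Lemma 1

The filter deletes $4k\le12\epsilon n$ points. Call $\|\widehat\Sigma\|_2\le8\|\Sigma\|_2$ the target of the first phase; it implies $\widehat\Sigma\preceq8\kappa\Sigma$. Call $\widehat\Sigma\preceq4\Sigma$ the target of the second. Each target persists under further deletions.

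We show that while the target is unmet, each deletion falls outside $G$ with conditional probability at least $3/4$. Since $|G^c|\le k$, a phase then misses its target with probability at most $\mathbb P(\mathrm{Bin}(2k,3/4)\le k)\le e^{-k/4}$, as required.

In the first phase, the total score exceeds $8n\|\Sigma\|_2$. By (R1), the set $G$ contributes at most $2n\|\Sigma\|_2$.

In the second phase, choose $v$ with $\|v\|=1$ and $\|X_Sv\|_2^2>4n$. By (R1), at least half of the squared norm of $X_Sv$ lies on $S\setminus G$. Its normalized restriction $z$ to that set has $zz^T\in\mathcal Z$ and $z^T\Pi z\ge1/2$. The total score is therefore at least $\operatorname{tr}(\Pi Z)\ge1/4$.

Let $E$ be diagonal, with $E_{ii}=\pm1$ the sign of $(\Pi Z)_{ii}$ for $i\in G$, and $E_{ii}=0$ otherwise. Let $g\sim N(0,Z)$. The score of $G$ equals $\mathbb E[(Eg)^T\Pi g]$. Write $\Pi g=X_Sv_g$. By (R2), $X_S^TX_S\succeq cn\Sigma$, so $\mathbb E\|v_g\|^2\le C/n$. Since $\mathcal Z$ is invariant under sign changes of coordinates, $\mathbb E\|X_S^TEg\|_*^2\le n\gamma$. Cauchy–Schwarz now bounds the score of $G$ by $C\sqrt\gamma\le1/16$. ∎

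## Appendix B. Proofs about Heavy-Tailed Distributions

Standard concentration inequalities are used in the forms given in [24, 26].

**Lemma 2.** *Under Assumption 1, $cI\preceq H\preceq MI$. If $n\ge Cp$, there is a constant $B$ such that the following holds with probability at least $1-e^{-cn}$. For every unit vector $v$, at least $2n/B$ clean points satisfy $1/B\le|x^Tv|\le B$ and $|x^T\theta^*|\le B-1$.*

*Proof.* The Paley–Zygmund inequality gives $\mathbb P(|x^Tv|\ge1/2)\ge1/(2K^4)$. By Chebyshev's inequality, the event in the statement has probability at least $1/(4K^4)\ge3/B$ for large $B$. This gives the lower bound on $H$, and the upper bound is immediate. As $v$ varies, these events form a class of VC dimension $O(p)$. The VC inequality completes the proof. ∎

**Proof of Theorem 2.** Take $(\theta^\circ,u^\circ)=(\theta^*,u^*)$. The event
$$\mathcal A=\{|\xi|\le\tau_1/2,\ |x^Tu^*|\le\tau_2/2,\ \|x\|^2\le4p/\epsilon\}$$
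fails with probability at most $\epsilon/8+\epsilon/8+\epsilon/4=\epsilon/2$. By the definition of level,
$$\mathbb E[\xi^2\mathbf 1_{\mathcal A^c}]\le\epsilon\tau_1^2,\qquad\mathbb E[(x^Tu^*)^2\mathbf 1_{\mathcal A^c}]\le\epsilon\tau_2^2. \tag{6}$$
Let $G_0$ index the clean points in $\mathcal A$, and let $G$ be its uncorrupted part. Since $\epsilon n\ge Cp\log n$, each of the next three claims fails with probability at most $n^{-20}$.

First, $|G_0^c|\le\epsilon n$, by Chernoff's bound. Second, the clean points in $G_0$ satisfy (R1), by the matrix Chernoff bound.

Third, they satisfy (R4). Indeed, $\xi x\mathbf 1_{\mathcal A}$ has mean of norm at most $\tau_1\sqrt\epsilon$, by (6) and $\mathbb E[\xi x]=0$. Its norm is at most $\tau_1\sqrt{p/\epsilon}$, and its second moment is at most $\tau_1^2p$. Bernstein's inequality for vectors bounds the deviation of its sample mean by
$$C\tau_1\Big(\sqrt{\tfrac{p\log n}n}+\sqrt{\tfrac p\epsilon}\,\tfrac{\log n}n\Big)\le C\tau_1\sqrt\epsilon .$$
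The same argument applies to $\Phi''(x^T\theta^*)(x^Tu^*)x$, whose untruncated mean is $a$.

By (4), passing from $G_0$ to $G$ changes only the constant in (R4). Lemma 2 gives (R2), and (R3) holds by construction. Thus $G$ is regular, and Lemma 1 lets us apply Theorem 1 with $\Lambda=8\kappa$.

It remains to bound $\frac1n\sum_Gw_ir_i$. It is within $\epsilon\tau_1\tau_2$ of the clean sample mean of $-\varphi\mathbf 1_{\mathcal A}$. By (6) and $\mathbb E\varphi=0$, this variable has mean at most $\epsilon\tau_1\tau_2$ in absolute value. With probability $1-\delta$, Bernstein's inequality bounds the deviation by $C\sigma_a\sqrt{\log(1/\delta)/n}+C\tau_1\tau_2\log(1/\delta)/n$. The last term is at most $C\epsilon\tau_1\tau_2$. ∎

## Appendix C. Proofs about Sub-Gaussian Distributions

In this appendix, $(x_i,y_i)$ denotes the clean data, $P_n$ their empirical distribution, and $\mathcal R_n$ their empirical risk. The reference pair is $\theta^\circ=\arg\min\mathcal R_n$ and $u^\circ=\nabla^2\mathcal R_n(\theta^\circ)^{-1}a$. Hence
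$$\sum_{i=1}^nr_ix_i=0,\qquad\frac1n\sum_{i=1}^nh_iw_ix_i=a,\qquad\sum_{i=1}^nw_ir_i=0. \tag{7}$$

### C.1 Leave-One-Out Bounds

Delete the $i$th summand from $\mathcal R_n$. Let $\theta^{(i)}$ be the new minimizer, $H^{(i)}$ the Hessian there, and $u^{(i)}=(H^{(i)})^{-1}a$. If these do not exist, set $\theta^{(i)}=\theta^*$ and $u^{(i)}=u^*$.

**Lemma 3.** *Let $\ell\ge C\sqrt{\log n}$ and $\rho=\sqrt{(p+\ell^2)/n}$. Suppose $\ell\rho\le c$; for least squares and logistic regression, $\rho\le c$ suffices. With probability at least $1-e^{-c\ell^2}$, we have $\|\theta^\circ-\theta^*\|\le C\rho$ and, for every $i$,*
$$|r_i|+|w_i|\le C\ell,\qquad|r_i-\xi_i|+|w_i-x_i^Tu^*|\le C\ell^2\rho, \tag{8}$$
$$\big|a^T(\theta^\circ-\theta^{(i)})-\varphi(z_i)/n\big|\le C\ell^3\rho/n. \tag{9}$$

*Proof.* Sub-Gaussian tail bounds, Bernstein's inequality and nets give, with the stated probability,
$$\begin{gathered}|\xi_i|+|x_i^Tu^*|\le C\ell,\qquad\|x_i\|\le C\rho\sqrt n,\\ \|P_n[\xi x]\|+\|P_n[xx^T]-I\|_2+\|P_n[\Phi''(x^T\theta^*)xx^T]-H\|_2\le C\rho .\end{gathered} \tag{10}$$
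We may also assume the event of Lemma 2. By independence, we may further assume that $|x_i^Tv|\le\ell\|v\|$ for $v=\theta^{(i)}-\theta^*$ and $v=u^{(i)}-u^*$.

For any $\theta$, at most $2\|\theta-\theta^*\|^2n$ indices have $|x_i^T(\theta-\theta^*)|>1$. By Lemma 2, $\mathcal R_n$ is therefore $c$-strongly convex on a ball of constant radius about $\theta^*$, even with one summand deleted. The gradients at $\theta^*$ have norm $O(\rho)$. Hence $\theta^\circ$ and all $\theta^{(i)}$ exist and lie within $C\rho$ of $\theta^*$, and $\|u^{(i)}\|\le C$.

Put $r_i'=\Phi'(x_i^T\theta^{(i)})-y_i=\xi_i+O(\ell\rho)$. Since $\nabla\mathcal R_n(\theta^{(i)})=r_i'x_i/n$,
$$\|\theta^\circ-\theta^{(i)}\|\le C|r_i'|\rho/\sqrt n\le C\ell\rho/\sqrt n .$$
It follows that $|x_j^T(\theta^\circ-\theta^*)|$ and $|x_j^T(\theta^{(i)}-\theta^*)|$ are at most $C\ell\rho$ for all $i,j$. This proves the claims about $r_i$. It also gives $\|H^{(i)}-H\|_2\le C\ell\rho$, and so $\|u^{(i)}-u^*\|\le C\ell\rho$.

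Let $W=\max_j|w_j|$. We have
$$H^{(i)}(u^{(i)}-u^\circ)=\frac{h_iw_ix_i}n+\frac1n\sum_{j\ne i}\big(h_j-\Phi''(x_j^T\theta^{(i)})\big)w_jx_j .$$
By (4),
$$|x_i^T(u^{(i)}-u^\circ)|\le CW\rho^2(1+L|r_i'|)\le CW\rho .$$
The last step uses $\ell\rho\le c$ in general, $L=0$ for least squares, and $|r_i'|\le1$ for logistic regression. Thus $W\le C\ell+CW\rho$, so $W\le C\ell$. The rest of (8) follows.

Finally, expand $u^{\circ T}\nabla\mathcal R_n(\theta^{(i)})$ about $\theta^\circ$:
$$w_ir_i'/n=a^T(\theta^{(i)}-\theta^\circ)+O\big(LW\|\theta^{(i)}-\theta^\circ\|^2\big).$$
The remainder is $O(\ell^3\rho^2/n)$, and $w_ir_i'=-\varphi(z_i)+O(\ell^3\rho)$. This proves (9). ∎

### C.2 Proof of Theorem 3

We first bound the quantity $\gamma$ in Lemma 1. With probability at least $1-n^{-20}$, we have $\|x_i\|^2\le C(p+\log n)$ and $|x_i^Tx_j|\le C\sqrt p\log n$ for all $i\ne j$. The constraints defining $\mathcal Z$ then give
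$$\gamma\le C\Big(\frac{p+\log n}n+\epsilon\sqrt p\log n\Big). \tag{11}$$
For the exhaustive filter, a net and a union bound over subsets of size $k$ give, with the same probability,
$$\gamma\le\max_{|J|\le k}\frac{\|X_J\|_2^2}n\le C\Big(\frac{p+\log n}n+\epsilon\log\frac1\epsilon\Big). \tag{12}$$
Lemma 1 therefore yields $\Lambda\le8\bar\kappa$, and $\Lambda\le4$ for the exhaustive filter.

Apply Lemma 3 with $\ell=C\sqrt{\log n}$, and let $G$ be the set of uncorrupted indices. Condition (R1) follows from (10), and (R3) from (8) and our choice of clipping levels. At most $C\rho^2n$ indices have $|x_i^T(\theta^\circ-\theta^*)|>1$, so Lemma 2 gives (R2).

By (7), the expressions in (R4) are, up to sign, sums over $G^c$. Thus (4) gives (R4). In the same way, $|\frac1n\sum_Gw_ir_i|\le\epsilon\tau_1\tau_2$. Since $L\tau_1=O(1)$, the result follows from (2). ∎

### C.3 The Bias of the Clean Fit

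For the rest of this appendix, $n\ge p\log^{20}n$ and $\ell=\log^2n$. Consider a clean sample of size $N\in[n/\log^5n,\,n]$, and put $\rho=\sqrt{(p+\ell^2)/N}$. Then $\ell^2\rho\le2\log^{-3/2}n$, so Lemma 3 applies with $N$ in place of $n$.

**Lemma 4.** *There is a polynomial $\beta$ of degree less than $D$, with $\beta(0)=0$ and coefficients not depending on $N$, such that with probability at least $1-2n^{-20}$,*
$$\big|a^T(\theta^\circ-\theta^*)-P_N\varphi-\beta(1/N)\big|\le C\sqrt p\,(\log^9n)/N .$$

*Proof.* *Step 1: a formal expansion.* Let $g_0=\xi$ and $g_l=\Phi^{(l+1)}(x^T\theta^*)/l!$, so that $|g_l|\le K^l$ for $l\ge1$. Define
$$A_l[v_1,\dots,v_l]=P\Big[g_l\,x\prod_{s=1}^lx^Tv_s\Big],$$
and define $\widehat A_l$ likewise with $P_N$. Then $A_0=0$ and $A_1=H$. Set
$$F(t,v)=\sum_{l=0}^D\big(A_l+t(\widehat A_l-A_l)\big)[v,\dots,v].$$
There is a unique $\Delta(t)=\sum_{j=1}^D\Delta_jt^j$ with $F(t,\Delta(t))=0$ modulo $t^{D+1}$. Indeed, the coefficient of $t^j$ is $H\Delta_j$ plus terms involving only $\Delta_1,\dots,\Delta_{j-1}$.

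Define $\Delta^{(i)}(t)$ in the same way, deleting the $i$th summand from every $\widehat A_l$. It is independent of $z_i$. Let $\mathcal E$ be the intersection of the event in the proof of Lemma 3 with the events $|x_i^T\Delta_j^{(i)}|\le\ell\|\Delta_j^{(i)}\|$ for all $i,j$. Then $\mathbb P(\mathcal E^c)\le e^{-c\log^4n}$.

*Step 2: the coefficients decay on $\mathcal E$.* Put $\nu(v)=\max\{\ell\|v\|,\max_i|x_i^Tv|\}$. For $2\le l\le D$ and $A\in\{A_l,\widehat A_l\}$,
$$\|A[v_1,\dots,v_l]\|\le\|v_1\|\prod_{s\ge2}C\nu(v_s). \tag{13}$$
For $\widehat A_l$, this follows from $\|P_N[xx^T]\|_2\le2$. For $A_l$, Hölder's inequality bounds the operator norm by $K^l(C\sqrt{l+1})^{l+1}\le\ell^{l-1}$.

Let $\omega_j=2^{-j}/(8j^2)$. These numbers satisfy
$$\sum_{s=1}^{j-1}\omega_s\omega_{j-s}\le\omega_j,\qquad\omega_{j-1}\le8\omega_j .$$
We claim that, for a large constant $C_1$ and all $i,j$,
$$\|\Delta_j\|\le C_1\rho\,\omega_j,\qquad\|\Delta_j-\Delta_j^{(i)}\|\le C_1\ell\rho N^{-1/2}\omega_j. \tag{14}$$

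Suppose this holds for all indices $s<j$. We have $|x_i^T\Delta_s^{(i)}|\le2C_1\ell\rho\,\omega_s$ and $\|x_i\|\le C\rho\sqrt N$. With (14), these show that $\nu(\Delta_s)$ and $\nu(\Delta_s^{(i)})$ are at most $CC_1\ell\rho\,\omega_s$. Extracting the coefficient of $t^j$ and using (10) and (13), we get
$$\|H\Delta_j\|\le C\Big(\rho+C_1\rho^2+C_1\rho\sum_{l\ge2}(CC_1\ell\rho)^{l-1}\Big)\omega_j\le(C+CC_1^2\ell\rho)\,\rho\,\omega_j .$$

Next, modulo $t^{D+1}$,
$$F(t,\Delta^{(i)})-F(t,\Delta)=\frac tN\,x_i\sum_{l=0}^Dg_l(z_i)(x_i^T\Delta^{(i)})^l .$$
The coefficient of $t^j$ on the right has norm at most $C\ell\rho N^{-1/2}\omega_j$. On the left, write each difference of $l$-linear terms as a telescoping sum of $l$ terms. Apply (13) with $v_1$ a coefficient of $\Delta^{(i)}-\Delta$. This gives
$$\|H(\Delta_j-\Delta_j^{(i)})\|\le(C+CC_1^2\ell\rho)\,\ell\rho N^{-1/2}\omega_j .$$
Since $\|H^{-1}\|_2\le C$ and $\ell\rho\to0$, the induction closes.

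*Step 3: comparison with $\theta^\circ$.* The same estimates bound the coefficient of $t^j$ in $F(t,\Delta(t))$ by $C\omega_j$ for $j>D$. Thus $\bar\Delta=\Delta(1)$ satisfies $\|F(1,\bar\Delta)\|\le C2^{-D}$.

Now $F(1,\cdot)$ is the Taylor polynomial of $\nabla\mathcal R_N(\theta^*+\cdot)$. Since $K\nu(\bar\Delta)\le1/2$, Assumption 2 and (4) bound the Taylor remainder at $\bar\Delta$ by $C2^{-D}$. Strong convexity gives
$$\|\theta^\circ-\theta^*-\bar\Delta\|\le C2^{-D}\le Cn^{-2}\quad\text{on }\mathcal E. \tag{15}$$

*Step 4: the expectation.* Each power of $t$ in $F$ carries one factor of $P_N-P$. By induction, $\Delta_j=\int\Psi_j\,d(P_N-P)^{\otimes j}$. The kernel $\Psi_j$ does not depend on $N$ and grows polynomially in the arguments $(x,\xi)$.

Expand $P_N-P=\frac1N\sum_i(\delta_{z_i}-P)$ and group the index tuples by their pattern of ties. A pattern containing an unrepeated index has expectation zero. A pattern with $s\le j/2$ distinct indices has weight $N^{-j}N(N-1)\cdots(N-s+1)$. This is a polynomial in $1/N$ of degree less than $j$, with no constant term. Hence $\mathbb E[a^T\bar\Delta]=\beta(1/N)$, with $\beta$ as in the statement.

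To control $\bar\Delta$ outside $\mathcal E$, let $V=C(\ell+\max_i(\|x_i\|+|\xi_i|))^2$. The operator norms of $A_l$ and $\widehat A_l$ are at most $V^{l+1}$. Induction gives $\|\Delta_j\|\le V^{6j-4}\omega_j$ for every sample, because the recursion yields
$$\|H\Delta_j\|\le CV^{6j}\omega_j\Big(V^{-6}\sum_{l\ge0}V^{1-3l}+\sum_{l\ge2}V^{1-3l}\Big)\le CV^{6j-5}\omega_j .$$
Thus $\mathbb E\|\bar\Delta\|^2\le\mathbb EV^{12D}\le e^{C\log^2n}$.

Set $Y=\mathbf 1_{\mathcal E}\,(a^T(\theta^\circ-\theta^*)-P_N\varphi)$, and note that $|Y|\le C\rho\le1$. By (15), Cauchy–Schwarz and the bound on $\mathbb P(\mathcal E^c)$, we have $\mathbb EY=\beta(1/N)+O(n^{-2})$.

*Step 5: concentration.* Let $Y_i$ be $Y$ with $z_i$ resampled. The two samples have the same $\theta^{(i)}$. When both lie in $\mathcal E$, (9) gives $|Y-Y_i|\le C\ell^3\rho/N$. Hence $\|Y-Y_i\|_{L_q}\le C\ell^3\rho/N$ for $q=20\log n$.

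By Jensen's inequality, the same bound holds for the Doob martingale differences $d_i$ of $Y$. Martingale differences satisfy $\|\sum d_i\|_{L_q}^2\le(q-1)\sum\|d_i\|_{L_q}^2$ for $q\ge2$ [21]. Therefore
$$\|Y-\mathbb EY\|_{L_q}\le C\ell^3\rho\sqrt{q/N}\le C\sqrt p\,(\log^9n)/N .$$
Markov's inequality completes the proof. ∎

### C.4 Proofs of Theorem 4 and Corollary 1

*One block.* Every block has size $N\ge n/\log^5n$, and $\epsilon N\ge c\log^2n$. The permuted clean sample is i.i.d. By the hypergeometric Chernoff bound, a block contains at most $2\epsilon N$ outliers, except with probability $n^{-20}$.

By (8), $|r_i|\le|\xi_i|+1$ and $|w_i|\le|x_i^Tu^*|+1$. For large $C_2$, the variable $\exp((\xi^2+(x^Tu^*)^2)/C_2)$ has hundredth moment at most $2$. Rosenthal's inequality therefore gives, except with probability $n^{-20}$,
$$\frac1N\sum_i\exp\big((r_i^2+w_i^2)/(2C_2)\big)\le C .$$
With our clipping levels, it follows that at most $\epsilon N$ indices violate (R3). Splitting each term at its clipping level also gives, for all $|J|\le3\epsilon N$,
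$$\frac1N\sum_Jr_i^4\le C\epsilon\tau_1^4,\qquad\frac1N\sum_Jw_i^4\le C\epsilon\tau_2^4. \tag{16}$$
When $\xi$ is bounded, the statements about $r_i$ are immediate.

Let $G$ consist of the uncorrupted indices that satisfy (R3). Conditions (R1) and (R2) hold as in Appendix C.2. Apply (16) to $J=G^c$. Together with (7), (4) and Cauchy–Schwarz, it gives (R4) and $|\frac1N\sum_Gw_ir_i|\le C\epsilon\tau_1\tau_2$. The bounds (11) and (12) hold with denominator $N$. Theorem 1 now yields
$$|\widehat T-a^T\theta^\circ|\le C\bar\kappa\epsilon\,\tau_1\tau_2(1+L\tau_1)^2\le C\bar\kappa\epsilon\log^b(1/\epsilon). \tag{17}$$
For the exhaustive filter, $\bar\kappa$ is replaced by $1$.

There are at most $D^5$ blocks. Hence (17) and Lemma 4 hold on all of them with probability at least $1-n^{-10}$.

*The weights.* The $\pi_j$ are the Lagrange weights at $0$ for the nodes $1/N_j$. Thus $\sum_j\pi_j=1$ and $\sum_j\pi_j\beta(1/N_j)=0$. Euler's products for $\sin$ and $\sinh$ give
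$$\prod_{i\le D,\,i\ne j}\Big|1-\frac{j^4}{i^4}\Big|\ge\prod_{i\ge1,\,i\ne j}\Big|1-\frac{j^4}{i^4}\Big|=\frac{\sinh(\pi j)}{4\pi j}.$$
Replacing $j^4/i^4$ by $N_i/N_j$ changes each factor on the left by a relative amount $O(D^5/n)$. Hence $|\pi_j|\le8\pi j/\sinh(\pi j)$, and $\sum_jj^4|\pi_j|\le C$.

*Conclusion.* The blocks at level $j$ omit fewer than $j^4$ points, and $|\varphi(z_i)|\le C\ell^2$. Therefore
$$\widehat T_j=a^T\theta^*+P_n\varphi+\beta(1/N_j)+O\Big(\bar\kappa\epsilon\log^b\frac1\epsilon+\frac{j^4\sqrt p\log^9n}n\Big).$$
Sum with the weights $\pi_j$ and use $\sqrt{p/n}\le\log^{-10}n$. This proves Theorem 4.

For Corollary 1, increase $\epsilon$ to $(\log^6n)/n$ if necessary. We have $\epsilon\sqrt p\log n\to0$, so eventually $\bar\kappa=1$. The remainder in Theorem 4 is then $o(n^{-1/2})$, and Lyapunov's theorem applies to $\sqrt nP_n\varphi/\sigma_a$. For $N=n$, (8) gives $w_ir_i=-\varphi(z_i)+O(\ell^3\rho)$, and $\ell^3\rho\to0$. By (3), (16) and Chebyshev's inequality, $\hat\sigma-\sigma_a\to0$ in probability. Slutsky's lemma completes the proof. ∎

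## Appendix D. Proofs of Lower Bounds

### D.1 Proof of Proposition 1

Independent centered covariates receive coefficient zero, so it suffices to take $p=1$. Let $\zeta,\zeta'$ be independent random signs. Under $P_0$, let $(x,\,y-\Phi'(0))$ equal $(\zeta,\zeta'/2)$ with probability $1-\epsilon/2$, and $(t_2\zeta,t_1\zeta'/2)$ otherwise. Define $P_1$ by replacing $\zeta'$ with $\zeta$ in the second case.

Under $P_0$, we have $\theta^*=0$. Under $P_1$, we have $\mathcal R'(0)=-\epsilon t_1t_2/4$. Also $\mathcal R''\le2M$ everywhere and $\mathcal R''\ge c$ on $[-1,1]$. Hence $\theta^*\asymp\epsilon t_1t_2$, and the stated bounds on $\xi$ follow.

By Markov's inequality, with probability at least $1/2$, at most $\epsilon n$ points fall in the second case. The adversary can then resample their responses, turning a sample from $P_1$ into one from $P_0$. The two observed laws are thus within total variation distance $1/2$. Le Cam's two-point bound gives the claim. ∎

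### D.2 Proof of Theorem 5

*The clean distributions.* Write $x=(x_{(1)},x')$, with $x'\in\mathbb R^d$ and $d=p-1$. Under every distribution below, $x_{(1)}$ and $y$ are independent random signs. Put $\zeta=(x_{(1)}+y)/2$. Under $P_0$, the vector $x'$ is an independent standard Gaussian.

Draw $v$ uniformly from $\{\pm d^{-1/2}\}^d$. Under $P_v$ and $Q_v$, the component of $x'$ orthogonal to $v$ is an independent standard Gaussian. Under $P_v$, the variable $g=v^Tx'$ has conditional law $N(\mu\zeta,\lambda)$, where $\mu^2=\epsilon/4$ and $\lambda=2/\kappa$.

The normal equations for the covariates $(x_{(1)},g)$ are
$$\begin{pmatrix}1&\mu/2\\ \mu/2&\lambda+\mu^2/2\end{pmatrix}\theta=\begin{pmatrix}0\\ \mu/2\end{pmatrix}.$$
They give $\theta_1^*=-\mu^2/(4\lambda+\mu^2)$, as claimed, and $s_{e_1}^2\in[1,2]$. The matrix has squared trace at most $2$ and determinant at least $\lambda$, so the condition number is at most $\kappa$. Moreover, $\|\theta^*\|\le1$, and $(x,y)$ is a linear image of independent signs and Gaussians. The assumptions therefore hold with a universal $K$.

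*The outliers.* Given $\zeta$, we choose the law of $g$ under $Q_v$ so that the mixture has first three moments $0,1,0$. The required moments of $\sqrt\epsilon\,g$ under $Q_v$ are
$$m_1=-\frac{(1-\epsilon)\zeta}2,\qquad m_2=1-(1-\epsilon)(\lambda+\mu^2\zeta^2),\qquad m_3=-\sqrt\epsilon(1-\epsilon)(\mu^3\zeta^3+3\mu\lambda\zeta).$$
They are bounded, and $m_2-m_1^2\ge3/8$. A two-point law can have any prescribed mean, positive variance and skewness. Thus a suitable law exists, and it satisfies $|g|\le C/\sqrt\epsilon$.

*The low-degree norm.* Let $\mathrm{He}_j(t)=\mathbb E(t+\mathrm iZ)^j$, with $Z\sim N(0,1)$, be the Hermite polynomials. Let $\alpha_j(\zeta)$ be the conditional mean of $\mathrm{He}_j(g)/\sqrt{j!}$ under the mixture. The integral formula gives $|\alpha_j|\le C^j(1+\epsilon^{1-j/2})$. Hence $b_j=\mathbb E\alpha_j(\zeta)^2$ satisfies
$$b_0=1,\qquad b_1=b_2=b_3=0,\qquad b_j\le\epsilon^2(C/\epsilon)^j\quad(j\ge4).$$

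Allow $f$ to depend arbitrarily on the signs, and to have degree at most $D$ in the vectors $x'$. Expanding in Hermite polynomials and applying Parseval's identity, we obtain
$$\sup_f\frac{(\mathbb E_1f-\mathbb E_0f)^2}{\operatorname{Var}_0f}=\sum_{1\le j_1+\dots+j_n\le D}\mathbb E\big[(v^Tv')^{j_1+\dots+j_n}\big]\prod_{i=1}^nb_{j_i},$$
where $v'$ is an independent copy of $v$.

A contributing tuple with sum $J$ has $s\le J/4$ nonzero entries. For given $J$ and $s$, there are at most $2^Jn^s/s!$ such tuples. Also, $\mathbb E|v^Tv'|^J\le(J/d)^{J/2}$. The sum is therefore at most
$$e\sum_{J\ge4}\Big(\frac{C\max\{1,n\epsilon^2\}D^2}{\epsilon^4d^2}\Big)^{J/4}.$$
Since $n\ge p$, the expression in parentheses is at most $C\max\{\chi^2,\chi\}$. For $\chi\le c$, the sum is at most $C\chi$. ∎
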